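\documentclass[11pt]{article}
\usepackage{fullpage,times,hyperref}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}

\title{Tight Memory--Sample Trade-offs for Learning\\ from Classical Data with Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that chooses among $d$ hypotheses in one pass, using $b$ bits of
memory, needs in the worst case a number of examples proportional to $d/b$.
What happens if the examples remain classical but the memory consists of $b$
qubits? We answer this up to logarithmic factors in three standard settings,
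and obtain three different exponents. For realizable PAC learning of a finite
class, $d/b$ is replaced by $(d/b)^{1/2}$. For learning an orthogonal class,
such as a family of parities, under a constant rate of label noise, it is
replaced by $(d/b)^{2/3}$, and we determine the transition between the two
exponents as the noise vanishes. For prediction with expert advice against an
oblivious adversary, qubits are no better than bits. The lower bounds allow
arbitrary quantum channels, and a memory that stays coherent throughout the
stream.
\end{abstract}

\section{Introduction}

A shortage of memory has a statistical cost. With enough memory, the number of
examples needed to choose among $d$ hypotheses grows like $\log d$. With only
$b$ bits, one can test about $b$ hypotheses at a time, and in the worst case no
classical algorithm does much better. This is well understood in several
settings:
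\begin{itemize}
\item \emph{Realizable PAC learning:} if some hypothesis is always correct,
  reaching error $\epsilon$ takes $\tilde\Theta(d/(b\epsilon))$ examples.
\item \emph{Learning with noisy labels:} if the hypotheses are pairwise
  uncorrelated and labels are flipped with probability $\eta$, finding the
  target takes $\tilde\Theta(d/(b(1-2\eta)^2))$ examples. The lower bounds in
  these two settings follow from \cite{Sha14}.
\item \emph{Prediction with expert advice:} the optimal regret over $T$ rounds
  is $\tilde\Theta(\min\{T,\sqrt{dT/b}\})$ \cite{SWXZ22,PR23}.
\end{itemize}

All these lower bounds assume that the memory is classical. Liu, Raz and Zhan
\cite{LRZ23} raised the question of how far memory--sample trade-offs survive
when the learner has quantum memory. For the three settings above, we know of
no earlier quantum algorithm that improves on the classical rates, and of no
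quantum lower bound for memories of size polynomial in $d$. The answer is not
easy to guess. Choosing a hypothesis resembles unstructured search, which has
a quadratic quantum speed-up. However, a stream offers no oracle that can be
queried twice, and the randomness of each new example tends to destroy
interference.

In this paper we determine all three trade-offs up to logarithmic factors, for
every $b$ from polylogarithmic up to $d$:
\begin{itemize}
\item Realizable PAC learning with $b$ qubits has worst-case sample complexity
  $\tilde\Theta(\sqrt{d/b}/\epsilon)$. The algorithm works for every finite
  class and every distribution.
\item Learning an orthogonal class with noise rate at most $\eta$ has
  worst-case sample complexity
  \[
  \tilde\Theta\left(\frac{(d/b)^{1/2}+\eta^{1/3}(d/b)^{2/3}}{(1-2\eta)^2}\right).
  \]
  So a polynomial advantage survives noise, but with a different exponent.
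  The exponent $2/3$ also governs agnostic learning of such classes at
  constant accuracy.
\item In prediction with expert advice, $b$ qubits still force regret
  $\tilde\Omega(\min\{T,\sqrt{dT/b}\})$. The best classical algorithm is
  therefore optimal among quantum ones.
\end{itemize}

\subsection*{Related Work}

Our hard i.i.d.\ instance is the hide-and-seek problem of Shamir \cite{Sha14},
who proved the classical lower bound for it. We also use his observation that
$b$ bits reveal on average at most $b/d$ bits about each of $d$ independent
coordinates. Its quantum form is the argument behind Nayak's bound for random
access codes \cite{Nay99}. Charging the current memory for information about
all earlier inputs, as we do, is an idea from Braverman, Garg and Woodruff
\cite{BGW20}.

The closest quantum lower bounds concern parity learning, for which Raz
\cite{Raz16} proved the classical trade-off. It was extended to hybrid memory
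with $\Ocal(\log d)$ qubits in \cite{LRZ23}, and recently to fully quantum
memory in \cite{Par26}. In our notation, the latter result gives $d^{\Omega(1)}$
examples when $b$ is at most a small multiple of $\log^2 d$. These results
treat a different class than our lower bounds do, and are not implied by them.
They do not address larger memories or the exact exponent of $d/b$.

On the algorithmic side, quantum space advantages are known for adversarial
streams (e.g.\ \cite{Kal21}), and exponential ones were recently obtained for
particular learning tasks \cite{Zha26,Pre26}. The oracle sketching method of
Zhao et al.\ \cite{Zha26} simulates $Q$ quantum queries from a number of
examples that grows as $Q^2$. This overhead cancels the speed-up of Grover
search, so our algorithms take another route. They accumulate a small amplitude
over many steps, as in the coin automaton of Aaronson and Drucker \cite{AD11},
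and suppress it for wrong hypotheses by the Zeno mechanism of interaction-free
measurement \cite{KWHZK95}. The fact that weak coherent states of many modes fit
in few qubits is taken from Arrazola and L\"utkenhaus \cite{AL14}. Our noisy
result may be contrasted with that of Regev and Schiff \cite{RS08}, who show
that a constant oracle fault rate removes the speed-up for search entirely.

\section{Quantum Memory-Constrained Protocols}\label{sec:model}

Vectors are written in bold, $\log$ is the natural logarithm, and $c,C$ denote
positive numerical constants. A tilde over asymptotic notation hides
polylogarithmic factors in $d$ and in the accuracy or horizon parameters. We
assume $d\ge 10$ throughout. Appendix~\ref{app:info} lists the facts from
quantum information that we use.

\begin{definition}[$(b,T)$ Quantum Protocol]
A $(b,T)$ quantum protocol has a memory of $b$ qubits, prepared in a fixed
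initial state, and operates as follows:
\begin{itemize}
\item For $t=1,\ldots,T$, it receives a classical instance, and applies to the
  memory a quantum channel determined by $t$ and by that instance.
\item It then measures the memory and returns the outcome.
\end{itemize}
\end{definition}

The channels and the measurement are unrestricted, and may use any amount of
workspace. Whatever is carried from one instance to the next, including
classical information, counts towards the $b$ qubits. Some special cases are:
\begin{itemize}
\item \emph{Classical one-pass algorithms} with $b$ bits, whose state is always
  diagonal.
\item \emph{Hybrid algorithms} as in \cite{LRZ23}, with $b$ bits and qubits in
  total.
\item \emph{Online learners}, which choose an action before each instance by
  applying a quantum instrument to the memory, and may use that action in the
  update. Averaging over the action gives a channel for each instance.
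\end{itemize}

\section{Basic Results}\label{sec:basic}

For hypotheses $h_1,\ldots,h_d$ with values in $\{\pm1\}$, a labelled example
$(x,y)$ defines a vector $\bz\in\{\pm1\}^d$ by $z_i=yh_i(x)$. A good hypothesis
is a coordinate of $\bz$ with a large mean. The simplest version of the task is
the following.

\begin{definition}[Biased Coordinate Problem, \cite{Sha14}]\label{def:prob}
Let $\rho\in(0,1]$. Under $\Pr_j$, the instances $\bz_1,\ldots,\bz_T\in\{\pm1\}^d$
have independent entries with $\E[z_{t,i}]=\rho\,\mathbf 1_{i=j}$. The goal is
to find $j$.
\end{definition}

Classical protocols need $\Omega(d/(b\rho^2))$ instances. This is
\cite[Theorem 2]{Sha14} for $\rho\le1/2$, and larger $\rho$ is covered by adding
noise. To describe the quantum complexity, write
\[
\eta=\frac{1-\rho}{2},\qquad \varphi_\eta(x)=x^{1/2}+\eta^{1/3}x^{2/3}.
\]
We begin with the algorithm. It does not need the coordinates to be
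independent, or the bias to be known exactly.

\begin{theorem}\label{thm:upper}
Let $\rho\in(0,1]$, $S\ge1$, $L\ge\log(d/\rho)$ and $C(S+L)L\le b\le d$. There
is a $(b,T)$ quantum protocol with
\[
T=\Ocal\left(\frac{L^2\varphi_\eta(d/b)}{\rho^2}\right)
\]
that returns a list of at most $b/L$ coordinates and has the following property.
Suppose that the instances in $\{\pm1\}^d$ are i.i.d., with coordinate means
$\nu_i$ satisfying $\sum_i\nu_i^2\le S\rho^2$. Then each $j$ with $\nu_j\ge\rho$
is on the list with probability at least $0.9$.
\end{theorem}

The list is short enough to be checked classically on a few more instances.
The next theorem shows that both terms of $\varphi_\eta$ are necessary.

\begin{theorem}\label{thm:lower}
Let $1\le b\le d$. If a $(b,T)$ quantum protocol for the biased coordinate
problem returns $\hat\jmath$ with $\frac1d\sum_j\Pr_j(\hat\jmath=j)\ge0.61$, then
\[
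T\ge \frac{c\,\varphi_\eta(d/b)}{\rho^2\log d}.
\]
For $\rho\ge1/2$, the factor $\log d$ can be omitted.
\end{theorem}

The advantage in Theorem~\ref{thm:upper} depends on the bias being present at
all times. It disappears if the bias is switched off during suitably chosen
periods, even though these occupy at most half of the stream in expectation.

\begin{theorem}\label{thm:inter}
Let $T\ge2$ be a power of two and $\rho\le1/2$. There is a random sequence
$a\in\{0,1\}^T$, with $\Pr(a_t=1)\ge1/2$ for all $t$, for which the following
holds. Under $\Pr_j$ and given $a$, let the entries $z_{t,i}\in\{\pm1\}$ be
independent with mean $\rho\,a_t\mathbf 1_{i=j}$. For every $(b,T)$ quantum
protocol, every $t$, and every estimate $\hat\jmath$ obtained by measuring the
memory after $t-1$ instances,
\[
\frac1d\sum_{j=1}^d{\Pr}_j(\hat\jmath=j\mid a_t=1)\le
0.55+3\sqrt{\frac{2\rho^2Tb}{d}}+\frac{2\rho^2Tb}{d}\log_2^2T .
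\]
\end{theorem}

Full proofs are in Appendix~\ref{app:proofs}. Here we explain informally where
the exponents come from, taking $\rho$ to be a constant.

A protocol can simulate a long real vector $\bu$ whose entries it adds to,
permutes and erases. The cost is about $\|\bu\|^2$ qubits, and at the end it can
locate any part of $\bu$ of norm about $1$. Without noise, add $1/T$ to each
entry at each step, and erase an entry when its coordinate equals $-1$. The
entry of $j$ grows to $1$ and all others stay near $1/T$, so $d/T^2$ qubits
suffice.

With noise, the decision to erase must be based on a running count. We store
the count in the position of a packet of amplitude, and undo it afterwards using
fresh instances. The leftover errors amount to about $\sqrt T$ positions. The
packets must be this wide in order to overlap, and so a wrong coordinate takes
about $\sqrt T$ steps to recognize. Meanwhile it collects $\sqrt T$ increments
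$\pm1/T$ with random signs. The cost is $d/T^{3/2}$ qubits.

The lower bounds cannot use the classical chain rule over memory states,
because quantum states at different times have no joint distribution. Instead
they combine three ingredients:
\begin{itemize}
\item On unbiased data, the memory at any one time holds only $b/d$ bits about
  the entire history of a typical coordinate.
\item We measure progress by a variational quantity related to fidelity. Its
  optimizer is an observable $Y_t$ that separates the biased state from the
  unbiased one. A strengthened data processing inequality
  (Lemma~\ref{lem:potential}) says that progress is lost whenever an update
  fails to preserve this observable.
\item If the updates nearly preserve $Y_t$, then the effect of an input on $Y_t$
  persists and keeps occupying memory. Under noise it must persist for about
  $\sqrt{\eta T}$ steps, which gives Theorem~\ref{thm:lower}. If the bias can be
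  switched off at every time scale, it must persist for nearly the whole
  stream, which gives Theorem~\ref{thm:inter}.
\end{itemize}

\section{Applications}\label{sec:app}

In this section $\Hcal$ is a known class of $d$ hypotheses with values in
$\{\pm1\}$, and $\err(h)=\Pr(h(x)\ne y)$.

\subsection{Realizable PAC Learning}

Here the examples are i.i.d.\ from an unknown distribution under which some
$h\in\Hcal$ has zero error. The learner must return a predictor of error at
most $\epsilon$ with probability at least $2/3$.

\begin{theorem}\label{thm:pac}
Let $\epsilon\le1/8$ and $C\log^3(d/\epsilon)\le b\le d$. Every class of size
$d$ can be learned with $b$ qubits from $\tilde\Ocal(\sqrt{d/b}/\epsilon)$
examples, by a protocol whose output lies in the class. For some class of size
$d$, every protocol with $b$ qubits needs $\Omega(\sqrt{d/b}/\epsilon)$
examples, even if it may output an arbitrary predictor.
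\end{theorem}

In particular, at constant accuracy, polylogarithmically many qubits and
$\tilde\Ocal(\sqrt d)$ examples are enough for any class. A classical learner
with that many examples may need $\tilde\Omega(\sqrt d)$ bits.

\subsection{Learning Orthogonal Classes from Noisy Labels}

Call $\Hcal$ \emph{orthogonal} if $\E[h(x)h'(x)]=0$ for all distinct
$h,h'\in\Hcal$, under the distribution of $x$. Any set of parities under the
uniform distribution is an example.

\begin{theorem}\label{thm:noise}
The following are the sample complexities of $b$-qubit protocols with success
probability $2/3$, in the worst case over orthogonal classes of size $d$.
\begin{enumerate}
\item Suppose that the labels of some $h^*\in\Hcal$ are flipped independently
  at an unknown rate of at most $\eta<1/2$. Let $\rho=1-2\eta$ and
  $C\log^2(d/\rho)\le b\le d$. Identifying $h^*$ takes
  $\tilde\Theta(\varphi_\eta(d/b)/\rho^2)$ examples.
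\item Suppose that the distribution of the labels is arbitrary. Let
  $\epsilon\le1/8$ and $C\epsilon^{-2}\log^2(d/\epsilon)\le b\le d$. Finding
  $h\in\Hcal$ with $\err(h)\le\min_{h'\in\Hcal}\err(h')+\epsilon$ takes
  $\tilde\Theta((d/b)^{2/3}/\epsilon^2)$ examples.
\end{enumerate}
\end{theorem}

The two terms of $\varphi_\eta(d/b)$ meet at $\eta=\sqrt{b/d}$. Up to
logarithmic factors, the noiseless rate thus holds until the learner expects to
see one wrong label in its whole sample.

\subsection{Prediction with Expert Advice}

In each round $t$, the learner picks an expert $i_t\in\{1,\ldots,d\}$ and then
sees the whole loss vector $\ell_t\in[0,1]^d$. The losses are fixed in advance.

\begin{theorem}\label{thm:experts}
For every $T\ge2$ and every online learner with $b\ge1$ qubits of memory, there
is a sequence of losses in $\{0,1\}^d$ such that
\[
\E\left[\sum_{t=1}^T\ell_{t,i_t}\right]-\min_j\sum_{t=1}^T\ell_{t,j}
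\ \ge\ c\,\min\left\{T,\ \frac{1}{\log T}\sqrt{\frac{dT}{b}}\right\}.
\]
\end{theorem}

Peng and Rubinstein \cite[Theorem 1.1]{PR23} give a classical algorithm with
regret $\tilde\Ocal(\sqrt{dT/b})$ against an oblivious adversary whenever
$\mathrm{polylog}(dT)\le b\le d$. In this range, quantum memory can therefore
save at most logarithmic factors.

\section{Discussion and Open Questions}

We have shown that the value of quantum memory for choosing among $d$
hypotheses depends on how steadily the best one performs. The classical factor
$d/b$ has exponent $1/2$ if that hypothesis never errs, exponent $2/3$ for
orthogonal classes with i.i.d.\ noise, and exponent $1$ if an adversary times
the errors.

One question that we do not settle is i.i.d.\ agnostic learning of an
\emph{arbitrary} finite class. For proper learners, its exponent lies between
$2/3$ and $1$. Theorem~\ref{thm:upper} gives no advantage there, since many
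hypotheses may have unknown nonzero correlations with the label.

A second question concerns several passes over the same sample. Our lower
bounds use the independence of each new instance from the current memory.

Finally, we have counted bits and qubits together. It would be useful to know
the trade-off when a small quantum memory is accompanied by a much larger
classical one.

\appendix

\section{Proofs}\label{app:proofs}

Lemma~\ref{lem:sim} is the only quantum ingredient of the algorithms. The lower
bounds rest on Lemmas~\ref{lem:potential}--\ref{lem:response}.

\subsection{Auxiliary Lemmas}\label{app:aux}

A \emph{vector program} maintains $\bu_t\in\reals^M$, starting from $\bu_0=0$.
At step $t$ it may permute entries, set entries to zero, and add vectors. These
operations are determined by $t$ and the current instance, and not by $\bu$.

\begin{lemma}\label{lem:sim}
Consider a vector program with $T$ steps, let $\lambda>0$, and put
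$K=\lceil6\lambda+2\log_2(300T)\rceil$. There is a quantum protocol with
$\lceil K\log_2(M+1)\rceil$ qubits that always returns a set of at most $K$
indices and has the following property. On any input sequence for which
$\max_t\|\bu_t\|^2\le\lambda$, and for any set $A$ of indices, the output
intersects $A$ with probability at least
$0.99-\exp(-\sum_{k\in A}u_{T,k}^2)$.
\end{lemma}
\begin{proof}
First consider an ideal machine with $M$ bosonic modes. By permuting, resetting
and displacing modes, it holds exactly the coherent state $|\bu_t\rangle$ after
step $t$. At the end it counts the photons in each mode and returns the
non-empty modes. It misses $A$ with probability $\exp(-\sum_{k\in A}u_{T,k}^2)$.

Let $\Pi$ project on the states with at most $K$ photons in total. Its rank is
at most $(M+1)^K$. The protocol follows each ideal step by the channel
\[
\mathcal T(\omega)=\Pi\omega\Pi+\Tr((\Id-\Pi)\omega)\,|0\rangle\langle0| ,
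\]
so that each of its steps is a channel on the range of $\Pi$. In the state
$\omega_t=|\bu_t\rangle\langle\bu_t|$, the total photon number is Poisson with
mean at most $\lambda$. Hence $p=\Tr((\Id-\Pi)\omega_t)\le(e\lambda/K)^K\le2^{-K}$,
and
\[
\|\mathcal T(\omega_t)-\omega_t\|_1\le2\sqrt p+p\le3\cdot2^{-K/2}\le\frac1{100T}.
\]
Channels contract the trace norm, so these errors at most add up. The final
state is therefore within $0.01$ of $\omega_T$.
\end{proof}

For a state $\sigma$ and a Hermitian $O$, write $\|O\|_\sigma=\sqrt{\Tr\sigma O^2}$.
Call $Y$ \emph{feasible} if $0\prec Y\preceq\Id$. For states $\sigma$ and
$\tau\succ0$, define
\[
f_{\sigma,\tau}(Y)=\Tr\sigma Y+\Tr\tau Y^{-1},\qquad
F(\sigma,\tau)=\min_{Y\text{ feasible}}f_{\sigma,\tau}(Y).
\]
The minimum is attained, since $f_{\sigma,\tau}(Y)\to\infty$ as $Y$ approaches a
singular matrix. Let $Y(\sigma,\tau)$ be a minimizer. Because
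$Y+Y^{-1}\succeq2\Id$, we have $F(\sigma,\sigma)=2$. Without the constraint
$Y\preceq\Id$, this is Alberti's formula \cite{Alb83} for twice the root
fidelity. The constraint provides the remainder term in the next lemma.

\begin{lemma}\label{lem:potential}
For every channel $\Phi$ and every feasible $Y'$,
\[
f_{\Phi(\sigma),\Phi(\tau)}(Y')\ \ge\ F(\sigma,\tau)+\|\Phi^\dagger(Y')-Y(\sigma,\tau)\|_\sigma^2 .
\]
\end{lemma}
\begin{proof}
Let $Y=Y(\sigma,\tau)$ and $\xi=Y^{-1}\tau Y^{-1}$. The gradient of
$f=f_{\sigma,\tau}$ at $Y$ is $\sigma-\xi$, and the feasible set is convex. Thus
\begin{equation}\label{eq:kkt}
\Tr(\sigma-\xi)(Z-Y)\ge0\qquad\text{for all feasible }Z.
\end{equation}
Taking $Z=Y-s|v\rangle\langle v|$ for any vector $v$ and small $s>0$ shows that
$\xi\succeq\sigma$.

Now take $Z=\Phi^\dagger(Y')$, which is feasible since $\Phi^\dagger$ is
positive and unital. Choi's inequality gives
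$f_{\Phi(\sigma),\Phi(\tau)}(Y')\ge f(Z)$. Using $\tau=Y\xi Y$,
\begin{align*}
f(Z)-f(Y)&=\Tr\sigma(Z-Y)+\Tr\xi(YZ^{-1}Y-Y)\\
&=\Tr(\sigma-\xi)(Z-Y)+\Tr\xi\,(Z-Y)Z^{-1}(Z-Y).
\end{align*}
The first term is nonnegative by \eqref{eq:kkt}. The second is at least
$\Tr\sigma(Z-Y)^2$, since $Z^{-1}\succeq\Id$ and $\xi\succeq\sigma$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $\sigma$ and $\tau^1,\ldots,\tau^d\succ0$ be states, and let
$G_1,\ldots,G_d\succeq0$ satisfy $\sum_jG_j\preceq\Id$. Then
\[
\frac1d\sum_j\Tr\tau^jG_j\le0.55+\frac1d\sum_j\bigl(2-F(\sigma,\tau^j)\bigr).
\]
\end{lemma}
\begin{proof}
The matrix $Y=(\Id+G_j)/2$ is feasible, and $Y^{-1}\preceq2\Id-G_j$. Hence
$F(\sigma,\tau^j)\le\frac52+\frac12\Tr\sigma G_j-\Tr\tau^jG_j$. Average over
$j$, and use $\sum_j\Tr\sigma G_j\le1$ and $d\ge10$.
\end{proof}

We now fix a $(b,T)$ protocol on instances in $\{\pm1\}^d$. We may assume that
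its initial state and all outputs of its channels are positive definite. Indeed,
one can mix each of them with the maximally mixed state with weight $\gamma$,
and let $\gamma\to0$ in the resulting bound on the success probability.

Let $\sigma_t$ be the average memory state after $t$ uniformly random instances,
and let $\Phi_t$ be the channel of step $t$ averaged over a uniform instance.
For an interval $J=(s,t]$ of steps, put $\Phi_J=\Phi_t\circ\cdots\circ\Phi_{s+1}$.

The remaining notation depends on a coordinate $j$, which we suppress. Let
$\Phi_{t,\pm}$ be the channel of step $t$ when $z_{t,j}=\pm1$, averaged over
uniform values of the other coordinates. For $r\le t$, define
\[
v_{r,t}=\tfrac12\,\Phi_{(r,t]}\bigl(\Phi_{r,+}(\sigma_{r-1})-\Phi_{r,-}(\sigma_{r-1})\bigr),
\qquad w_{(s,t]}=\sum_{r=s+1}^tv_{r,t}.
\]
On uniform data, the memory $M_t$ after step $t$, conditioned on $z_{r,j}=\pm1$,
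has state $\sigma_t\pm v_{r,t}$. Finally, again on uniform data, let
\[
\kappa_t=2\sum_{r\le t}I(z_{r,j};M_t),\qquad \kappa=\frac{2b}{d}.
\]

\begin{lemma}\label{lem:response}
For every $t$, the average of $\kappa_t$ over $j$ is at most $\kappa$. For every
$j$, every interval $J=(s,t]$ and every Hermitian $O$,
\[
|\Tr Ow_J|\le\|O\|_{\sigma_t}\sqrt{|J|\,\kappa_t}.
\]
\end{lemma}
\begin{proof}
The bits $z_{r,j}$ are independent, so
$\sum_{j}\sum_{r\le t}I(z_{r,j};M_t)\le I(\bz_1,\ldots,\bz_t;M_t)\le b\log2$.
This gives the first claim, as in \cite[Lemma 6]{Sha14} and \cite{Nay99}.

For the second, measure $M_t$ in an eigenbasis $\{|k\rangle\}$ of $O$, with
eigenvalues $o_k$. Put $p_k=\langle k|\sigma_t|k\rangle$ and
$\theta_k=\langle k|v_{r,t}|k\rangle/p_k$. Outcome $k$ has probability $p_k$,
and given this outcome $z_{r,j}$ has mean $\theta_k$. Data processing and
Pinsker's inequality yield $I(z_{r,j};M_t)\ge\frac12\sum_kp_k\theta_k^2$. By
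Cauchy--Schwarz,
\[
|\Tr Ov_{r,t}|=\Bigl|\sum_kp_ko_k\theta_k\Bigr|\le\|O\|_{\sigma_t}\sqrt{2I(z_{r,j};M_t)}.
\]
Sum over $r\in J$ and apply Cauchy--Schwarz again.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\subsubsection*{The program}
Let $R=CdL^2/b$, so that $1\le R\le d$. Set
\[
N=\bigl\lceil\min\{R^{1/2},(R/\eta)^{1/3}\}\bigr\rceil,\qquad
\Lambda=\log(600dN),\qquad
\ell=\left\lceil\frac{128\Lambda+640^2\eta N}{\rho^2}\right\rceil,
\]
where the minimum is $R^{1/2}$ if $\eta=0$. Also set
\[
n=N\ell,\qquad D=\lceil20\sqrt{\eta n}\rceil,\qquad W=4D+1,\qquad
\delta=\frac{4}{\rho n\sqrt W},\qquad\Gamma=\sqrt{2\ell\Lambda}.
\]
The choice of $\ell$ gives $\sqrt{\eta n}\le\rho\ell/640$ and $\rho\ell\ge128$,
and therefore
\begin{equation}\label{eq:params}
D\le\rho\ell/16,\qquad\Gamma\le\rho\ell/8 .
\end{equation}

The vector has one row for each coordinate $i$. The positions in a row are the
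integers of absolute value at most $2D+2n$. Shifts are cyclic, but no nonzero
entry ever wraps around. The program runs $N$ blocks, each consisting of three
phases of $\ell$ instances:
\begin{enumerate}
\item On instance $\bz$, add $\delta z_i$ to positions $-2D,\ldots,2D$ of each
  row $i$.
\item On instance $\bz$, shift each row $i$ by $z_i$. At the end of the phase,
  set all positions $\le\rho\ell/2$ to zero.
\item On instance $\bz$, shift each row $i$ by $-z_i$.
\end{enumerate}
We have $\Lambda=\Ocal(L)$, so the number of instances is
$3N\ell=\Ocal((LR^{1/2}+\eta^{1/3}R^{2/3})/\rho^2)$, which is within the stated
bound.

We call the contribution of one first phase to one row a \emph{packet}. By
linearity, a row is the sum of its packets, each shifted and erased separately.
Let $E$ be the event that for every coordinate $i$, every phase and every
$k\le\ell$, the sum of the first $k$ values of $z_i$ in the phase is within
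$\Gamma$ of $k\nu_i$. By Hoeffding's maximal inequality,
$\Pr(E)\ge1-6dNe^{-\Lambda}=0.99$.

\subsubsection*{The memory}
Assume $E$. A packet in row $i$ then always has norm at most
$\delta\sqrt W(\ell|\nu_i|+\Gamma)$.

If $\nu_i\le\rho/8$, then after its first forward shift phase a packet lies in
positions at most $2D+\rho\ell/8+\Gamma\le\rho\ell/2$, and it is erased. Such a
row holds at most one packet at a time, so its squared norm is at most
\[
\frac{32(\ell^2\nu_i^2+\Gamma^2)}{\rho^2n^2}
\le\frac{32\nu_i^2}{\rho^2}+\frac{64\Lambda}{\rho^2\ell N^2}
\le\frac{32\nu_i^2}{\rho^2}+\frac{\Lambda}{R}.
\]
The last step uses $\rho^2\ell\ge64\max\{1,\eta N\}$ and
$\max\{N^2,\eta N^3\}\ge R$.

If $\nu_i>\rho/8$, then $\Gamma\le\ell\nu_i$. The row holds at most $N$ packets,
so its squared norm is at most $(2\delta\sqrt Wn\nu_i)^2=64\nu_i^2/\rho^2$.

Hence $\|\bu_t\|^2\le\lambda:=64S+d\Lambda/R$ for all $t$. Apply
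Lemma~\ref{lem:sim} with this $\lambda$, and return the rows of the indices that
it outputs. Both $\log M$ and $\log T$ are $\Ocal(L)$, so
$K=\Ocal(S+L+b/(CL))=\Ocal(b/(CL))$, with constants independent of $C$. For
large $C$, the list has length at most $b/L$ and the memory is at most $b$.

\subsubsection*{The biased coordinate}
Let $\nu_j\ge\rho$, so that $z_j$ has variance at most $1-\rho^2\le4\eta$. Let
$P_r$ be the net shift of row $j$ over the first $r$ blocks, with $P_0=0$. Its
increments are independent, have mean zero whatever the value of $\nu_j$, and
have variance at most $8\eta\ell$. By Kolmogorov's inequality,
$\max_r|P_r|\le D$ with probability at least $0.98$. Assume this as well as $E$.

When the second phase of block $r'$ begins, the packet from block $r\le r'$ lies
in $[-2D,2D]+P_{r'-1}-P_{r-1}\subseteq[-4D,4D]$. By \eqref{eq:params}, at the end
of that phase it lies in positions at least $\rho\ell-\Gamma-4D>\rho\ell/2$. So
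no packet of row $j$ is ever erased.

At the end, the packet from block $r$ occupies $[-2D,2D]+P_N-P_{r-1}$, which
contains $P_N+[-D,D]$. These $2D+1\ge W/2$ positions receive all $N$ packets,
and each has value at least $\delta N(\rho\ell-\Gamma)\ge\frac78\delta\rho n$.
The squared norm of row $j$ is thus at least $8\cdot(7/8)^2>6$. By
Lemma~\ref{lem:sim}, $j$ is listed with probability at least
$1-0.03-0.01-e^{-6}>0.9$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection*{One step}
Fix $j$. Under $\Pr_j$, step $t$ applies on average the channel
$\Psi_t=p_+\Phi_{t,+}+p_-\Phi_{t,-}$, where $p_\pm=(1\pm\rho)/2$. Take any state
$\tau\succ0$, and let $Y=Y(\sigma_{t-1},\tau)$ and $Y'=Y(\sigma_t,\Psi_t(\tau))$.
Apply Lemma~\ref{lem:potential} to $\Phi_{t,+}$ and to $\Phi_{t,-}$, and average
with weights $p_\pm$. Since $\Psi_t(\sigma_{t-1})=\sigma_t+\rho v_{t,t}$, we get
\[
F(\sigma_t,\Psi_t(\tau))+\rho\Tr Y'v_{t,t}\ge F(\sigma_{t-1},\tau)+p_+a_+^2+p_-a_-^2,
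\]
where $a_\pm=\|\Phi_{t,\pm}^\dagger(Y')-Y\|_{\sigma_{t-1}}$. By Cauchy--Schwarz,
$p_+a_+^2+p_-a_-^2\ge p_+p_-(a_++a_-)^2$. Together with the triangle inequality
and $4p_+p_-=1-\rho^2$, this gives
\begin{equation}\label{eq:step}
F(\sigma_{t-1},\tau)-F(\sigma_t,\Psi_t(\tau))\le
\rho\Tr Y'v_{t,t}-(1-\rho^2)\|\Phi_t^\dagger(Y')-Y\|^2_{\sigma_{t-1}}.
\end{equation}

\subsubsection*{Summing over windows}
Let $\tau_t$ be the average state after $t$ steps under $\Pr_j$. Put
$Y_t=Y(\sigma_t,\tau_t)$ and $A_t=\|\Phi_t^\dagger(Y_t)-Y_{t-1}\|_{\sigma_{t-1}}$.
Since $\tau_0=\sigma_0$, summing \eqref{eq:step} yields
\begin{equation}\label{eq:sum}
2-F(\sigma_T,\tau_T)\le\rho\sum_{r=1}^T\Tr Y_rv_{r,r}-(1-\rho^2)\sum_{r=1}^TA_r^2 .
\end{equation}
For an integer $1\le\ell\le T$, split the steps into
$\lceil T/\ell\rceil\le2T/\ell$ windows of length at most $\ell$. In a window
$(s,t]$ we have $v_{r,r}=w_{(s,r]}-\Phi_r(w_{(s,r-1]})$, with $w_{(s,s]}=0$.
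Summation by parts, Lemma~\ref{lem:response} and $\|Y_t\|_{\sigma_t}\le1$ give
\begin{align*}
\sum_{r=s+1}^t\Tr Y_rv_{r,r}
&=\Tr Y_tw_{(s,t]}+\sum_{r=s+1}^t\Tr\bigl(Y_{r-1}-\Phi_r^\dagger(Y_r)\bigr)w_{(s,r-1]}\\
&\le\sqrt{\ell\kappa_t}+\sum_{r=s+1}^tA_r\sqrt{(\ell-1)\kappa_{r-1}} .
\end{align*}
Substitute this into \eqref{eq:sum} and maximize over each $A_r$. Then average
over $j$, using Lemma~\ref{lem:response} and the concavity of the square root.
By Lemma~\ref{lem:test},
\begin{equation}\label{eq:main}
\frac1d\sum_j{\Pr}_j(\hat\jmath=j)\le0.55+2\rho T\sqrt{\frac\kappa\ell}
+\frac{\rho^2(\ell-1)T\kappa}{4(1-\rho^2)}.
\end{equation}
For $\ell=1$ the last term is absent, and the bound also holds for $\rho=1$.

\subsubsection*{The case $\rho\ge1/2$}
Here we only assume that the left side of \eqref{eq:main} is at least $0.6$.
Taking $\ell=1$ gives $T\ge1/(40\sqrt\kappa)$. If $\eta>0$, take also
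$\ell=\lceil\sqrt{\eta T}\rceil$, and put $y=T^{3/2}\kappa/\sqrt\eta$. As
$1-\rho^2\ge3\eta$, we obtain $0.05\le2\sqrt y+y/12$, and so $y\ge1/2000$. This
means that $T\ge c\,\eta^{1/3}\kappa^{-2/3}$. The two bounds together give
$T\ge c\,\varphi_\eta(d/b)$.

\subsubsection*{The case $\rho<1/2$}
Now $\varphi_\eta(d/b)\le2(d/b)^{2/3}$. We reduce to the previous case, by
generating
\[
m=\max\bigl\{1,\lfloor1/(4000\rho^2\log d)\rfloor\bigr\}
\]
instances of bias $\rho$ from one instance of bias $1/2$. Let $\mu_0$ and
$\mu_\rho$ be the product measures on $\{\pm1\}^m$ with means $0$ and $\rho$,
and let $Q(x)=\prod_k(1+\rho x_k)$ be their likelihood ratio. We claim that
there is a function $g$ with
\[
|g|\le\tfrac12,\qquad\E_{\mu_0}g=0,\qquad\E_{\mu_0}|1+g-Q|\le\frac1{100d}.
\]
For $m=1$, take $g=Q-1$. Otherwise $m\rho^2\le1/(4000\log d)$. Let $B$ be the
event $|\rho\sum_kx_k|\le0.1$. On $B$ we have $|\log Q|\le0.1+m\rho^2$, so
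$|Q-1|\le1/4$. Under either measure, the mean of $\rho\sum_kx_k$ lies in
$[0,0.05]$, so Hoeffding's inequality bounds the probability of $B^c$ by
$2\exp(-1/(800m\rho^2))\le2d^{-5}$. Take
$g=(Q-1)\mathbf 1_B-\E_{\mu_0}[(Q-1)\mathbf 1_B]$. The first two properties are
clear, and
$\E_{\mu_0}|1+g-Q|\le2(\mu_0(B^c)+\mu_\rho(B^c))\le8d^{-5}$ proves the third.

Given a bit $z\in\{\pm1\}$, draw $x$ with density $1+2zg(x)$ relative to
$\mu_0$. If $z$ is unbiased, then $x\sim\mu_0$. If $z$ has mean $1/2$, then $x$
has density $1+g$. Apply this map independently to every coordinate of an
instance, and feed the resulting $m$ instances to the given protocol. This
produces a $(b,T')$ protocol for bias $1/2$, with $T'=\lceil T/m\rceil$.

If $T'\le d$, the new protocol has average success probability at least $0.6$.
So, whether or not $T'\le d$, we have $T'\ge c'(d/b)^{2/3}$ for a constant
$c'>0$. If the right side is at least $2$, then
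$T\ge(T'-1)m\ge\frac{c'}2m(d/b)^{2/3}$, as required. Otherwise $d/b=\Ocal(1)$,
and it suffices to show that $T\ge c/\rho^2$. Comparing $\Pr_j$ with uniform
data by Pinsker's inequality bounds the average success probability of any
algorithm by $1/d+\sqrt{T\rho^2/2}$, which gives this.\qed

\subsection{Proof of Theorem~\ref{thm:inter}}

Let $k_*=\log_2T$ and $q=1/(2k_*)$. Switch off each dyadic interval of
$\{1,\ldots,T\}$ of length at least $2$, independently with probability $q$. Set
$a_t=1$ if no interval containing $t$ is switched off, and $a_t=0$ otherwise.
Then $\Pr(a_t=1)=(1-q)^{k_*}\ge1/2$.

Fix $j$. For a dyadic interval $J$, let $\Psi_J$ be the average channel applied
during $J$, given that no strictly larger interval containing $J$ is switched
off. For $J=\{t\}$ this is the channel $\Psi_t$ of \eqref{eq:step}. If $J$ has
left and right halves $J_1,J_2$, then
\begin{equation}\label{eq:rec}
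\Psi_J=q\,\Phi_J+(1-q)\,\Psi_{J_2}\circ\Psi_{J_1}.
\end{equation}
Define $e_J=0$ for singletons. For $J_1=(s,m]$ and $J_2=(m,t]$, define
\[
e_J=e_{J_1}+e_{J_2}+\frac{\rho^2|J|}{4q}(\kappa_m+\kappa_t).
\]
By Lemma~\ref{lem:response}, the average of $e_J$ over $j$ is at most
$k_*^2\rho^2|J|\kappa$.

Let $J=(s,t]$ be dyadic of length $2^k$. For any state $\tau\succ0$, put
$Y=Y(\sigma_s,\tau)$ and $Y'=Y(\sigma_t,\Psi_J(\tau))$. We claim that, with
$\rho_k=(1-q)^k\rho$,
\begin{equation}\label{eq:claim}
F(\sigma_s,\tau)-F(\sigma_t,\Psi_J(\tau))\le
\rho_k\Tr Y'w_J-q\|\Phi_J^\dagger(Y')-Y\|^2_{\sigma_s}+e_J .
\end{equation}
For $k=0$ this follows from \eqref{eq:step}, since $1-\rho^2\ge q$.

For $k\ge1$, let $\tau_1=\Psi_{J_1}(\tau)$ and $\tau_2=\Psi_{J_2}(\tau_1)$, with
minimizers $Y_1=Y(\sigma_m,\tau_1)$ and $Y_2=Y(\sigma_t,\tau_2)$. Abbreviate
$F_0=F(\sigma_s,\tau)$, $F_2=F(\sigma_t,\tau_2)$, $F'=F(\sigma_t,\Psi_J(\tau))$,
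and
\[
A=\|\Phi_J^\dagger(Y')-Y\|_{\sigma_s},\qquad
A_2=\|\Phi_{J_2}^\dagger(Y_2)-Y_1\|_{\sigma_m},\qquad
B=\|Y'-Y_2\|_{\sigma_t}.
\]
By \eqref{eq:rec}, $F'=q f_{\sigma_t,\Phi_J(\tau)}(Y')+(1-q)f_{\sigma_t,\tau_2}(Y')$.
Apply Lemma~\ref{lem:potential} to the first term with the channel $\Phi_J$, and
to the second with the identity channel. This gives
$F'\ge q(F_0+A^2)+(1-q)(F_2+B^2)$, that is,
\begin{equation}\label{eq:mix}
F_0-F'\le(1-q)(F_0-F_2-B^2)-qA^2 .
\end{equation}
The induction hypothesis for $J_1$ and $J_2$, with one negative term dropped,
gives
\[
F_0-F_2\le\rho_{k-1}(\Tr Y_1w_{J_1}+\Tr Y_2w_{J_2})-qA_2^2+e_{J_1}+e_{J_2}.
\]
Since $w_J=\Phi_{J_2}(w_{J_1})+w_{J_2}$, Lemma~\ref{lem:response} yields
\begin{align*}
\Tr Y_1w_{J_1}+\Tr Y_2w_{J_2}
&=\Tr Y'w_J+\Tr(Y_2-Y')w_J+\Tr\bigl(Y_1-\Phi_{J_2}^\dagger(Y_2)\bigr)w_{J_1}\\
&\le\Tr Y'w_J+B\sqrt{|J|\kappa_t}+A_2\sqrt{|J|\kappa_m}.
\end{align*}
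Moreover,
\[
\rho B\sqrt{|J|\kappa_t}-B^2\le\frac{\rho^2|J|\kappa_t}{4},\qquad
\rho A_2\sqrt{|J|\kappa_m}-qA_2^2\le\frac{\rho^2|J|\kappa_m}{4q}.
\]
Therefore $F_0-F_2-B^2\le\rho_{k-1}\Tr Y'w_J+e_J$. Substituting into
\eqref{eq:mix} proves \eqref{eq:claim}.

By \eqref{eq:claim} and Lemma~\ref{lem:response}, the decrease of $F$ across
$J=(s,t]$ is at most $\rho\sqrt{|J|\kappa_t}+e_J$, whatever the incoming state
$\tau$. Its average over $j$ is at most
$\rho\sqrt{|J|\kappa}+k_*^2\rho^2|J|\kappa$.

Now fix a round $t$, and partition $\{1,\ldots,t-1\}$ into maximal dyadic
intervals. They have distinct lengths, and every dyadic interval strictly
containing one of them contains $t$. Hence, conditioned on $a_t=1$, the average
state $\tau^j$ after $t-1$ steps is obtained from $\sigma_0$ by applying their
channels $\Psi_J$ in order. Summing over these intervals,
\[
\frac1d\sum_j\bigl(2-F(\sigma_{t-1},\tau^j)\bigr)\le3\rho\sqrt{T\kappa}+k_*^2\rho^2T\kappa .
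\]
Lemma~\ref{lem:test} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:pac}}

\subsubsection*{The upper bound}
Let $L=\log(d/\epsilon)$ and $R=CdL^3/b\in[1,d]$. Put
$n=\lceil\sqrt R/\epsilon\rceil$ and $\Lambda=\log(100dn)=\Ocal(L)$. We use a
vector program with one entry per hypothesis. On each of $n$ examples, it sets
to zero the entries of the hypotheses that err, and then adds $\delta$ to all
entries. We run it on fresh examples for each value
\[
\delta^2=\frac{10^5}{2^kn^2},\qquad k=0,1,\ldots,\lfloor\log_2d\rfloor .
\]

For the analysis, let $r_h=\min\{n,1/\err(h)\}$, $G=\{h:\err(h)\le\epsilon/2\}$
and $V=\sum_{h\in G}r_h^2$. By realizability, $n^2\le V\le dn^2$. So in one of
the runs $10^5\le\delta^2V\le2\cdot10^5$. Consider that run.

Write $u_{t,h}=\delta m_{t,h}$. For an integer $1\le m\le t$, we have
$m_{t,h}\ge m$ exactly when $h$ is correct on the last $m-1$ examples, which has
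probability $(1-\err(h))^{m-1}$. Also $m_{t,h}\le t\le n$. By a union bound,
with probability at least $0.99$ we have $m_{t,h}\le2\Lambda r_h$ for all $t$
and $h$. Since $r_h\le2/\epsilon$ outside $G$, this implies
\[
\|\bu_t\|^2\le4\Lambda^2\delta^2\left(V+\frac{4d}{\epsilon^2}\right)
\le\lambda:=4\cdot10^5\Lambda^2\left(2+\frac{4d}R\right).
\]
We simulate every run by Lemma~\ref{lem:sim} with this $\lambda$. This takes
$\Ocal(L^3+b/C)=\Ocal(b/C)$ qubits.

For each $h$, we have
$\Pr(m_{n,h}<r_h/100)\le(\lceil r_h/100\rceil-1)\err(h)\le0.01$. By Markov's
inequality, with probability at least $0.98$ the hypotheses in $G$ with
$m_{n,h}\ge r_h/100$ account for at least half of $V$. In that case
$\sum_{h\in G}u_{n,h}^2\ge\delta^2V/(2\cdot10^4)\ge5$. The list of this run
therefore meets $G$ with probability at least $1-0.04-e^{-5}>0.95$.

After each run, test its list on $\Ocal(L/\epsilon)$ fresh examples, with one
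counter per listed hypothesis. This also takes $\Ocal(b/C)$ bits. Return the
first hypothesis found with empirical error at most $3\epsilon/4$. By Chernoff
and union bounds, with probability at least $0.99$ every tested member of $G$
passes, and no hypothesis of error above $\epsilon$ does. The total number of
examples is $\Ocal((n+L/\epsilon)\log d)=\tilde\Ocal(\sqrt{d/b}/\epsilon)$.

\subsubsection*{The lower bound}
Take the domain $\{\pm1\}^d\cup\{*\}$, with $h_j(x)=x_j$ on the cube and
$h_j(*)=1$. Let $x$ be uniform on the cube with probability $8\epsilon$, and
equal to $*$ otherwise. A predictor of error at most $\epsilon$ differs from the
target $h_j$ on at most $1/8$ of the cube. Distinct hypotheses differ on half of
the cube, so such a predictor determines $j$.

The set of times at which $x\ne*$ is independent of $j$, and with probability at
least $0.95$ its size is at most $160\epsilon T$. Hence there is a fixed set of
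at most this size, conditioned on which the success probability, averaged over
$j$, is at least $2/3-0.05>0.61$. At these times, we generate examples from
instances $\bz$ of Definition~\ref{def:prob} with $\rho=1$, by drawing a uniform
label $y$ and setting $x=y\bz$. At all other times we supply $(*,1)$.
Theorem~\ref{thm:lower} gives $160\epsilon T\ge c\sqrt{d/b}$.\qed

\subsection{Proof of Theorem~\ref{thm:noise}}

For the lower bounds, take $h_j(x)=x_j$. Given an instance $\bz$ of
Definition~\ref{def:prob}, draw a uniform label $y$ and set $x=y\bz$. Then $x$
is uniform on the cube, and $y$ is $h_j(x)$ flipped independently with
probability $(1-\rho)/2$. Part 1 follows from Theorem~\ref{thm:lower}. For
part 2, take $\rho=4\epsilon\le1/2$. Every wrong hypothesis then has excess
error $2\epsilon$, and the same theorem applies.

For the upper bounds, apply Theorem~\ref{thm:upper} to $z_i=yh_i(x)$, so that
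$\err(h_i)=(1-\nu_i)/2$. We give it a small constant fraction of the $b$ qubits,
which leaves room for one counter per listed hypothesis.

In part 1, $\nu_i=0$ except at the target, where it equals some $\nu\in[\rho,1]$.
Run the protocol with $S=4$ and $L=\log(d/\rho)$ for each bias parameter
$\rho'\in\{\rho,2\rho,4\rho,\ldots\}\cap(0,1]$. Each run uses
$\tilde\Ocal(\varphi_\eta(d/b)/\rho^2)$ examples, and one of them has
$\rho'\le\nu<2\rho'$. Test each list on $\Ocal(L/\rho^2)$ fresh examples, and
return a hypothesis whose empirical correlation exceeds $\rho/2$. By Hoeffding's
inequality, this is the target with probability at least $0.89$.

In part 2, Bessel's inequality gives $\sum_i\nu_i^2\le1$. Run the protocol with
$\rho=\epsilon/2$, $S=1/\rho^2$ and $L=\log(d/\rho)$, and add any
$\min\{d,\lfloor S\rfloor+1\}$ hypotheses to its list. If $\max_i\nu_i\ge\rho$,
the list contains an optimal hypothesis with probability at least $0.9$.
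Otherwise, either the list is all of $\Hcal$, or some added hypothesis has
$\nu_i>-\rho$, and hence excess error at most $\epsilon/2$. Estimate the errors
of the listed hypotheses to within $\epsilon/4$ from $\Ocal(L/\epsilon^2)$ fresh
examples, and return the best one.\qed

\subsection{Proof of Theorem~\ref{thm:experts}}

We may assume that $T$ is a power of two, by making all losses zero after the
largest such number of rounds. Draw $j$ uniformly, draw the instances as in
Theorem~\ref{thm:inter} with
\[
\rho=\min\left\{\frac12,\ \frac{1}{100\log_2T}\sqrt{\frac{d}{2bT}}\right\},
\]
and let $\ell_{t,i}=(1-z_{t,i})/2$. The action $i_t$ is the outcome of a
measurement of the memory after $t-1$ rounds, so $\Pr(i_t=j\mid a_t=1)\le0.6$.
Given $j$ and $a$, the vector $\ell_t$ is independent of $i_t$. Therefore
\[
\E[\ell_{t,i_t}-\ell_{t,j}]=\frac\rho2\Pr(a_t=1,\ i_t\ne j)\ge\frac\rho{10}.
\]
The expected regret is at least $\rho T/10$. The losses are drawn independently
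of the learner, so some fixed loss sequence attains this value.\qed

\section{Basic Facts from Quantum Information}\label{app:info}

We refer to \cite{Wat18} for background. A state of $b$ qubits is a positive
semidefinite $2^b\times2^b$ matrix of trace one. A channel $\Phi$ is a
completely positive trace-preserving map, and it does not increase the trace
norm of a Hermitian operator. Its adjoint, defined by
$\Tr\Phi(\sigma)Y=\Tr\sigma\Phi^\dagger(Y)$, is positive and unital. Choi's
inequality \cite{Cho74} states that every positive unital map satisfies
\[
\Phi^\dagger(Y^{-1})\succeq\Phi^\dagger(Y)^{-1}\qquad\text{for all }Y\succ0 .
\]
A measurement is a family of matrices $G_j\succeq0$ summing to $\Id$. On the
state $\sigma$, it returns $j$ with probability $\Tr\sigma G_j$.

For a classical variable $Z$ and a quantum register $M$, the mutual information
$I(Z;M)$ is measured in nats. It cannot increase when a channel or measurement
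is applied to $M$, and it is at most $b\log2$ if $M$ has $b$ qubits. For
independent $Z_1,\ldots,Z_n$, the chain rule and data processing give
\[
I(Z_1,\ldots,Z_n;M)=\sum_kI(Z_k;M,Z_1,\ldots,Z_{k-1})\ge\sum_kI(Z_k;M).
\]

A bosonic mode has an orthonormal basis $|0\rangle,|1\rangle,\ldots$, indexed by
the number of photons. The coherent state of real amplitude $u$ is
$e^{-u^2/2}\sum_{k\ge0}u^k|k\rangle/\sqrt{k!}$, and its photon number is Poisson
with mean $u^2$. For $\bu\in\reals^M$, the state $|\bu\rangle$ is the tensor
product of the coherent states with amplitudes $u_1,\ldots,u_M$. For each
$\mathbf v\in\reals^M$, there is a displacement unitary that maps $|\bu\rangle$
to $|\bu+\mathbf v\rangle$ for all $\bu\in\reals^M$. Since $|\bu\rangle$ is a
product state, replacing one mode by the vacuum $|0\rangle$ sets that entry of
$\bu$ to zero and leaves the others unchanged.

\end{document}
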